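# When Can a String Gaussian Process Learn?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A string Gaussian process is assembled from pieces of a Gaussian process that share only their value and derivative at boundary times. Linear-time inference is obtained by making every input a boundary time, so the prior changes with the sample. We ask whether the posterior still finds the regression function. We give a necessary and sufficient condition that covers arbitrary stationary kernels of infinite rank, any number of shared derivatives, and all partitions with vanishing mesh. With one string per input on a regular or random design, the posterior is consistent if and only if the underlying process is *not* twice mean-square differentiable. For the squared exponential, rational quadratic and Matérn 5/2 kernels, it concentrates on a wrong function, which we identify. A prior on the amplitude restores consistency only by sending the amplitude to infinity. With suitably few strings, a fixed smooth kernel attains the minimax rate.

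## 1. Introduction

Gaussian process (GP) regression takes time cubic in the sample size $N$, and many faster methods work by imposing conditional independence on the prior. Kom Samo and Roberts (2016), hereafter KR, cut the domain into intervals called *strings*. Each string follows a GP and communicates with its neighbours through its value and derivative alone. For large data sets, KR (Section 5.2.2) place a cut at every distinct input, so that only $2\times2$ matrices need to be factorised.

Each observation then brings both information and a new cut. If the kernel is smooth, the part of the second derivative not explained by the value and first derivative is drawn afresh at each cut. To follow a given curve, the process must bias all these independent draws. The cost in log prior probability is proportional to the number of strings, so it grows as fast as the log-likelihood. It is therefore unclear whether the data ever overcome the prior. To our knowledge, this question has not been studied.

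We answer it by attaching a *clock* to the partition, which records how quickly the highest shared derivative decorrelates. Our main result, Theorem 4, says that the posterior is consistent exactly when this clock runs neither too slowly nor too quickly on any interval. We also identify the limit of the prior, which is typically a Gauss quadrature of the spectral measure, and the limit of the posterior for smooth kernels. Finally, we analyse two remedies.

Section 2 reviews related work. Section 3 constructs the processes and finds their limits, and Section 4 gives the consistency criterion. Section 5 treats smooth kernels, Section 6 gives examples, and Section 7 concludes. Proofs are in the appendices.

## 2. Related Work

### 2.1 Processes Made Markov

Making a process Markov at finitely many times and refining those times is a construction of Boubel and Juillet (2022). Ley (2024) identifies the limit for scalar Gaussian processes through their instantaneous decorrelation rate. For vector processes he proves that local limits exist. Our clock is the analogue of his integrated rate for a process together with its derivatives.

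Stationary processes that are already Markov with their derivatives go back to Doob (1944). For smooth kernels, the mechanism behind Theorem 3 is that of quantum Zeno dynamics, where repeated projection compresses a generator to a subspace (Misra and Sudarshan, 1977; Facchi and Pascazio, 2008).

### 2.2 Guarantees for Scalable GPs

Posterior contraction has been established for inducing-variable methods (Nieman et al., 2022), spatially distributed GPs (Szabó et al., 2023), Vecchia processes with suitable parent sets (Szabó and Zhu, 2024), and banded approximations (Kassi et al., 2026). Gonçalves et al. (2026) show that nearest-neighbour GPs have pathological paths away from their reference set. These results do not cover string GPs.

### 2.3 Our Approach

The limit of the prior does not decide consistency. Two string GPs can converge to the same random sinusoid while only one has a consistent posterior. We therefore study the fluctuations about the limit, and ask which functions the process can be steered towards at cost $o(N)$. The link between GP regression and penalised least squares is classical (Kimeldorf and Wahba, 1971). The new work is to solve this steering problem for arbitrary partitions, with no regularity assumption on the tail of the spectrum.

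## 3. Construction and Dense Limit of String Gaussian Processes

### 3.1 Uniform String GPs

Fix $p\ge2$. Strings will share derivatives of orders $0,\dots,p-1$. KR take $p=2$ and suggest larger $p$ in their Section 7.2.1.

Let $\bar z$ be a centred stationary GP, the *parent*, with kernel $k(t)=\int\cos(\omega t)\,\mu(d\omega)$. Here $\mu$ is a symmetric probability measure with infinite support. Write $\lambda_{2j}=\int\omega^{2j}d\mu$. We assume $\lambda_{2p-2}<\infty$, which says that the shared derivatives exist in mean square.

The orthonormal polynomials of $\mu$ satisfy $\omega\pi_{j-1}=b_j\pi_j+b_{j-1}\pi_{j-2}$, with $b_0=0$ and $b_j>0$ otherwise. Define real polynomials $P_j$ by $P_j(\mathrm i\omega)=\mathrm i^{\,j-1}\pi_{j-1}(\omega)$, and write
$$[f]=(P_1(\partial)f,\dots,P_p(\partial)f)^T,\qquad \partial=d/dt.$$
Then $\bar Y=[\bar z]$ is the Gram–Schmidt orthonormalisation of $(\bar z,\dots,\bar z^{(p-1)})$.

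Let $A$ be the $p\times p$ matrix with $A_{j,j+1}=-A_{j+1,j}=b_j$ and all other entries zero. The recurrence gives $[f]_j'=(A[f])_j$ for $j<p$. Finally, set
$$M(h)=\operatorname{Cov}(\bar Y(h),\bar Y(0)),\qquad \eta(h)=\bar Y(h)-M(h)\bar Y(0),$$
so that $\eta(h)$ has covariance $\Sigma(h)=I-M(h)M(h)^T$.

**Definition 1 (Uniform string GP).** Let $0=a_0<\dots<a_K=1$ and $h_i=a_i-a_{i-1}$. Take $X_0\sim\mathcal N(0,I)$ and copies $\eta^1,\dots,\eta^K$ of $\eta$, all independent. Define
$$Y(a_{i-1}+u)=M(u)X_{i-1}+\eta^i(u)\quad(0\le u\le h_i),\qquad X_i=Y(a_i).$$
The string GP is $z=Y_1$.

Each string has the law of the parent, and the strings are independent given the $X_i$. For $p=2$ this is the uniform string GP of KR (Theorem 2 and Section 4.4), without their $\mathcal C^3$ assumption. Writing $M_i=M(h_i)$ and $\xi^i=\eta^i(h_i)$, we have
$$X_i=M_iX_{i-1}+\xi^i.\tag{1}$$

**Definition 2 (String clock).** For small $h$, let $\rho(h)=M_{pp}(h)$ and $\delta(h)=-\log\rho(h)$. Write $\rho_i=\rho(h_i)$ and $\delta_i=\delta(h_i)$. The clock is the function $\tau$ that is linear on each string and has $\tau(a_i)=\delta_1+\dots+\delta_i$.

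For $p=2$ we have simply $\rho(h)=k''(h)/k''(0)$.

### 3.2 The Dense Limit

Let $e_1,\dots,e_p$ be the standard basis and $E=e_pe_p^T$. Let $\mu_n$ be the $n$-point Gauss quadrature rule of $\mu$.

**Theorem 3 (Dense limit).** *Let $\Phi$ solve $\partial_t\Phi(t,s)=(A-\tau'(t)E)\Phi(t,s)$ with $\Phi(s,s)=I$. As $\max_ih_i\to0$,*
$$\sup_{s\le t}\|\operatorname{Cov}(Y(t),Y(s))-\Phi(t,s)\|\to0.$$
*Consequently $z$ has the following weak limits in $C[0,1]$.*

*(A) If $\tau(1)\to0$, the limit is the stationary GP with spectral measure $\mu_p$.*

*(B) If the strings have equal lengths and $\tau(1)\to\gamma\in(0,\infty)$, it is the first coordinate of the stationary solution of $dY=(A-\gamma E)Y\,dt+\sqrt{2\gamma}\,e_p\,dB$.*

*(C) If the strings have equal lengths and $\tau(1)\to\infty$, it is the stationary GP with spectral measure $\mu_{p-1}$.*

**Proof.** See Appendix B. ∎

When $p=2$ and $k$ is $\mathcal C^3$, the function $\rho$ is even and $\mathcal C^1$, so $\delta(h)=o(h)$ and (A) applies. Under the hypothesis of KR, the limit is thus always the random sinusoid
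$$Z_1\cos(\sqrt{\lambda_2}\,t)+Z_2\sin(\sqrt{\lambda_2}\,t),$$
with $Z_1,Z_2$ independent standard normal.

## 4. Consistency under String GP Priors

We observe $y_n=f_0(t_n)+\sigma\varepsilon_n$ for $n\le N$, where $\sigma>0$ is known and the $\varepsilon_n$ are independent standard normal. The prior is a string GP. The inputs and the partition may both depend on $N$.

We make two standing assumptions. The mesh $\max_ih_i$ tends to zero, and every interval contains a proportion of the inputs with positive lower limit. Intervals always lie in $[0,1]$ and have positive length.

Let $\|f\|_N^2=N^{-1}\sum_nf(t_n)^2$. The posterior is *consistent at $f_0$* if, for each $\epsilon>0$, its mass on $\{\|z-f_0\|_N>\epsilon\}$ tends to zero in probability. It is *consistent* if this holds for every continuous $f_0$.

For an interval $J$, define
$$\Gamma_N(J)=\tau(\sup J)-\tau(\inf J),\qquad D_N(J)=\iint_{J\times J}\exp(-|\tau(s)-\tau(t)|)\,ds\,dt.$$

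**Theorem 4 (Consistency criterion).** *The posterior is consistent if and only if, for every interval $J$,*
$$N\,\Gamma_N(J)\to\infty\qquad\text{and}\qquad N\,D_N(J)\to\infty.\tag{2}$$

**Proof.** See Appendix C. ∎

If the clock is too slow, too little randomness enters the highest shared derivative. If it is too fast, that derivative decorrelates before it can move the function.

**Corollary 5 (One string per input).** *Suppose $K=O(N)$ and $N\sum_ih_i^2=O(1)$. Then the posterior is consistent if and only if $\lambda_{2p}=\infty$. The same holds almost surely when the inputs are i.i.d. with density bounded below and are used as the interior boundary times.*

**Proof.** Split $J$ into at most $\Gamma_N(J)+1$ pieces of clock length at most one. Cauchy–Schwarz gives $D_N(J)\ge c|J|^2/(1+\Gamma_N(J))$. Since $\Gamma_N(J)=o(K)$, the second condition in (2) holds.

If $\lambda_{2p}=\infty$, Lemma 10 in Appendix A gives $\delta(h)/h^2\to\infty$. The strings inside $J$ have $\sum h_i^2\ge c|J|^2/K$, so the first condition holds too. If $\lambda_{2p}<\infty$, then $\delta(h)\asymp h^2$ and it fails.

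For random inputs, $\sum h_i^2$ is the integral over $t$ of the length of the gap containing $t$, so it has expectation $O(1/N)$. By Fatou's lemma, $N\sum h_i^2$ is almost surely bounded along a subsequence. This is all that the failure of (2) requires. ∎

The posterior therefore learns exactly when the strings share *every* derivative that the parent has.

**Corollary 6 (Equal strings).** *For $K$ equal strings, let $\gamma=K\delta(1/K)$. The posterior is consistent if and only if $N\gamma\to\infty$ and $N/\gamma\to\infty$. When $\lambda_{2p}<\infty$, this means $K=o(N)$.*

**Proof.** Here $\tau(t)=\gamma t$, so $\Gamma_N(J)\asymp\gamma$ and $D_N(J)\asymp1/(1+\gamma)$. When $\lambda_{2p}<\infty$, we have $\gamma\asymp1/K$. ∎

## 5. Inference with Smooth Kernels

Now suppose $\lambda_{2p}<\infty$, and let $L=P_{p+1}(\partial)$. The solutions of $Lf=0$ are the trigonometric polynomials whose frequencies are the nodes of $\mu_p$. For $p=2$,
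$$Lf=\frac{f''+\lambda_2f}{\sqrt{\lambda_4-\lambda_2^2}}.$$

### 5.1 The Limit of the Posterior

**Theorem 7 (A penalty that does not vanish).** *Suppose the empirical distribution of the inputs converges weakly to $F$. Suppose also that the measure with mass $Nh_i^2$ at $a_i$ converges weakly to $q(t)\,dt$, with $q$ continuous and positive. For continuous $f_0$, the posterior mean converges uniformly, almost surely, to the unique minimiser $f_\infty$ over the Sobolev space $H^p[0,1]$ of*
$$\frac1{\sigma^2}\int(f-f_0)^2\,dF+\int_0^1\frac{(Lf)^2}{q}\,dt.\tag{3}$$
*The posterior variance of $z(t)$ is $O(1/N)$ uniformly in $t$. Moreover, $f_\infty=f_0$ if and only if $f_0$ solves $Lf=0$.*

**Proof.** See Appendix D. ∎

The posterior is as confident as in a parametric model, and it is wrong for every $f_0$ outside a $p$-dimensional space. Wherever $f_\infty(t)\ne f_0(t)$, the coverage of the usual credible interval tends to zero.

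### 5.2 Learning the Amplitude

KR place log-normal priors on kernel hyper-parameters. The next result shows what a prior on the amplitude does.

**Theorem 8 (The amplitude escapes).** *In the setting of Theorem 7, replace $k$ by $\theta k$. Give $\theta$ a fixed prior on $(0,\infty)$, and let $\theta^*\le\infty$ be the supremum of its support. Suppose $f_0$ is continuous and does not solve $Lf=0$. Then the posterior of $\theta$ concentrates at $\theta^*$ in probability. The posterior of $z$ is consistent at $f_0$ if and only if $\theta^*=\infty$.*

**Proof.** See Appendix E. ∎

A log-normal prior thus restores consistency. The learned amplitude, however, diverges and does not estimate the size of $f_0$.

### 5.3 Using Fewer Strings

Define the posterior risk $\mathcal R_N=\mathbb E_{f_0}\mathbb E(\|z-f_0\|_N^2\mid y)$.

**Theorem 9 (Minimax rate with a fixed kernel).** *Let $k$ be infinitely differentiable and let $f_0$ lie in the Hölder class $C^\beta[0,1]$, with $\beta\ge p$. For $K$ equal strings and arbitrary inputs,*
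$$\mathcal R_N\le C\,(K^{-2\beta}+K/N),$$
*where $C$ depends only on $k,p,\sigma,\beta$ and $\|f_0\|_{C^\beta}$.*

**Proof.** See Appendix F. ∎

Taking $K\asymp N^{1/(2\beta+1)}$ gives the minimax rate $N^{-2\beta/(2\beta+1)}$, with no logarithmic factor. By contrast, a squared exponential parent with fixed hyper-parameters contracts only logarithmically at some functions of finite smoothness (van der Vaart and van Zanten, 2011). A string GP can therefore be far better than its parent, or inconsistent, depending on $K$ alone.

## 6. Examples

Throughout this section $p=2$.

**Matérn kernels.** The string GP exists for smoothness $\nu>1$. With one string per input, it is consistent exactly when $\nu\le2$. Every $\nu>3/2$ gives a sinusoidal limit, so the same limit occurs on both sides of this threshold. For $1<\nu<2$ we have $\delta(h)\asymp h^{2\nu-2}$, so equal strings are consistent exactly when $K^{|2\nu-3|}=o(N)$.

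**The squared exponential kernel.** Take $k(t)=\exp(-t^2/2\ell^2)$ and one string per input on a regular grid. The posterior mean converges to the minimiser of
$$\int_0^1(f-f_0)^2\,dt+\frac{\sigma^2}{2}\int_0^1(\ell^2f''+f)^2\,dt.$$

**The errors reported by KR.** Their Table 1 shows kernel errors that grow with $K$. The three kernels below all have $\lambda_2=4$, so by Theorem 3 their string versions all converge to $\cos2t$.

| Kernel | Maximum error at $K=2,4,8,16$ (KR) | Limiting error at lag one |
|---|---|---|
| $\exp(-2t^2)$ | 0.13, 0.25, 0.37, 0.44 | 0.55 |
| $(1+2t^2)^{-1}$ | 0.09, 0.20, 0.37, 0.52 | 0.75 |
| $(1+2t^2/5)^{-5}$ | 0.12, 0.24, 0.37, 0.47 | 0.60 |

**Test inputs.** KR also use test inputs as boundary times. Fix the training data and a $\mathcal C^3$ kernel, and refine the test grid. By Theorem 3, the predictive mean converges to a single sinusoid, whatever the data.

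## 7. Discussion

The number of strings is a regularisation parameter. For smooth kernels, each string contributes about as much to the penalty as one observation contributes to the fit. One should either use far fewer strings than observations or use a kernel whose derivatives are all shared. Heavily tied inputs give the first remedy automatically.

### 7.1 Limitations

Our results concern one input dimension, Gaussian noise of known variance, and a stationary kernel common to all strings. We do not claim that the full hierarchical model of KR, with random length scales and change-points, is inconsistent. Theorem 8 shows that even one unbounded hyper-parameter changes the answer.

### 7.2 Extensions

It remains to find a criterion for membrane GPs with nonlinear link functions. It would also be useful to know how the divergence in Theorem 8 is divided among amplitudes, length scales and change-points when all three are learned.

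## Appendix A. Two Lemmas

Constants $C,c>0$ may change from line to line. Remainders such as $o(h_i)$ are uniform in $i$.

**Lemma 10 (One short string).** *As $h\to0$, we have $\delta(h)\to0$, and the following hold.*

*(a) $M(h)=I-(1-\rho(h))E+hA+o(h)$.*

*(b) If $\lambda_{2p}<\infty$, then $\delta\sim(b_{p-1}^2+b_p^2)h^2/2$ and $\Sigma_{pp}\sim b_p^2h^2$. Otherwise $\delta/h^2\to\infty$ and $\Sigma_{pp}\sim2\delta$. In both cases $\Sigma_{pp}\asymp\delta\ge ch^2$.*

*(c) $\Sigma_{jj}=o(h^2)$ for $j<p$, and $\Sigma e_p/\Sigma_{pp}=e_p+\frac h2b_{p-1}e_{p-1}+o(h)$.*

**Proof.** We have
$$M_{jl}(h)=\mathrm i^{\,j-l}\int\pi_{j-1}\pi_{l-1}\exp(\mathrm i\omega h)\,d\mu.$$
Unless $j=l=p$, the polynomial has degree at most $2p-3$. The entry is then $\mathcal C^1$, with derivative $A_{jl}$ at zero. This proves (a).

Next, $1-\rho=\int\pi_{p-1}^2(1-\cos\omega h)\,d\mu$. Dominated convergence, or Fatou's lemma when $\lambda_{2p}=\infty$, gives $\delta/h^2\to\frac12\int\omega^2\pi_{p-1}^2\,d\mu$. Together with $\Sigma_{pp}=1-\rho^2-b_{p-1}^2h^2+o(h^2)$, this proves (b).

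For (c), note that $\eta_j(h)$ is the residual of $\bar Y_j(h)$ after projection on $\bar Y(0)$. For $j<p$, the variable $\bar Y_j'(0)$ lies in the span of $\bar Y(0)$, so $\eta_j(h)=o(h)$ in $L^2$. For $j\le p-2$, so does $\bar Y_j''(0)$, and $\eta_j(h)=o(h^2)$. For these $j$, Cauchy–Schwarz gives $\Sigma_{jp}/\Sigma_{pp}=o(h)$.

It remains to treat $\Sigma_{p-1,p}$. If $\lambda_{2p}<\infty$, put $Z=L\bar z(0)$. Taylor expansion in $L^2$ gives
$$\eta_p(h)=b_phZ+o(h),\qquad\eta_{p-1}(h)=\tfrac12b_{p-1}b_ph^2Z+o(h^2),$$
which yields the claim.

If $\lambda_{2p}=\infty$, use $M_{p,p-1}=-M_{p-1,p}$, $M_{p-1,p-1}=1+O(h^2)$, and $M_{pl}=O(h^2)$ for $l\le p-2$. The last two hold because those entries are $\mathcal C^2$. From $\Sigma=I-MM^T$ we get
$$\Sigma_{p-1,p}=M_{p-1,p}(1-\rho)+O(h^3).$$
Divide by $\Sigma_{pp}\sim2\delta$ and use $h^2=o(\delta)$. ∎

Let $Q$ be the prior covariance matrix of $(z(t_n))_{n\le N}$, and let $S=Q(Q+\sigma^2I)^{-1}$. At the inputs, the posterior is $\mathcal N(Sy,\sigma^2S)$. Hence
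$$\mathcal R_N=\|(I-S)f_0\|_N^2+\sigma^2(\operatorname{tr}S+\operatorname{tr}S^2)/N.\tag{4}$$

**Lemma 11 (Bias and variance).**

*(a) If $V\subset\mathbb R^N$ is a subspace and $\mathbb E\inf_{v\in V}\|z-v\|_N^2\le\epsilon^2$ under the prior, then $\operatorname{tr}S\le\dim V+N\epsilon^2/\sigma^2$.*

*(b) The posterior is consistent at $f_0$ if and only if $\|(I-S)f_0\|_N\to0$.*

*(c) If $\zeta$ is square integrable and $g(t)=\mathbb E[z(t)\zeta]$ under the prior, then*
$$\|(I-S)f_0\|_N^2\le\|f_0-g\|_N^2+\sigma^2\,\mathbb E\zeta^2/N.$$

**Proof.** For (a), compute the trace using $S\le I$ on $V$ and $S\le Q/\sigma^2$ on $V^\perp$.

Since $\mathbb Ez'(t)^2=\lambda_2$, we have $\mathbb E(z(t)-z(s))^2\le\lambda_2(t-s)^2$. Applying (a) to step functions on $\lceil N^{1/3}\rceil$ equal cells gives $\operatorname{tr}S=O(N^{1/3})$. The posterior therefore concentrates about $Sf_0$, which proves (b).

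For (c), let $\alpha=(Q+\sigma^2I)^{-1}f_0$. By Cauchy–Schwarz,
$$f_0^T\alpha=(f_0-g)^T\alpha+\mathbb E[\zeta\,\alpha^Tz]\le\big(|f_0-g|^2/\sigma^2+\mathbb E\zeta^2\big)^{1/2}(f_0^T\alpha)^{1/2}.$$
Finally, $|(I-S)f_0|^2\le f_0^T(I-S)f_0=\sigma^2f_0^T\alpha$. ∎

## Appendix B. Proof of Theorem 3

Across one string, $\Phi$ equals $\exp(hA-\delta E)$. By Duhamel's formula and Lemma 10(a),
$$\exp(hA-\delta E)=\exp(-\delta E)+hA+O(h\delta+h^2)=M(h)+o(h).$$
The left side is a contraction because $A$ is skew-symmetric. So is $M(h)$, being a cross-covariance of standard normal vectors. Telescoping shows that $\operatorname{Cov}(X_j,X_i)=M_j\cdots M_{i+1}$ differs from $\Phi(a_j,a_i)$ by $\sum_l o(h_l)=o(1)$.

Moving a time to the left end of its string changes $Y$ by $o(1)$ in $L^2$, and changes $\Phi$ by $o(1)$. This proves the first claim.

The increment bound in the proof of Lemma 11 gives tightness, so it suffices to identify the limiting covariances. In case (A) the limit is $e_1^T\exp(tA)e_1$. Conjugation by $\operatorname{diag}(\mathrm i^{\,j-1})$ turns $A$ into $\mathrm i$ times the $p\times p$ Jacobi matrix of $\mu$. The spectral measure of that Jacobi matrix at $e_1$ is $\mu_p$ (Golub and Welsch, 1969).

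In case (B) the limit is $e_1^T\exp(t(A-\gamma E))e_1$, as required.

In case (C), put $\gamma=\tau(1)$ and $x(t)=\Phi(t,0)e_1$. Then $|x|\le1$, $x_p(0)=0$ and $x_p'=-\gamma x_p-b_{p-1}x_{p-1}$, so $|x_p|\le b_{p-1}/\gamma$. The other coordinates therefore converge to the solution in case (A) with $p-1$ in place of $p$. ∎

## Appendix C. Proof of Theorem 4

### C.1 Necessity

Fix $J$ and put $\kappa=\min(\Gamma_N(J),D_N(J))$. Let $a_j$ and $a_l$ be the first and last boundary times in $J$. We first show that
$$\operatorname{Var}(z(t)\mid X_j)\le C\kappa\qquad(a_j\le t\le a_l).\tag{5}$$
All sums below run over strings between $a_j$ and $a_l$. We have $\sum h_i^2\le C\kappa$, because $\delta_i\ge ch_i^2$ and $D_N(J)\ge\sum h_i^2\exp(-\delta_i)$.

Write $X_i-\mathbb E(X_i\mid X_j)=(U_i,W_i)$, where $W_i$ is the last coordinate. By (1) and Lemma 10,
$$U_i=(I+O(h_i))U_{i-1}+h_id_iW_{i-1}+\xi^i_{<p},\qquad W_i=\rho_iW_{i-1}+O(h_i)U_{i-1}+\xi^i_p.$$
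The coefficients are deterministic and the vectors $d_i$ are bounded.

Define $W^0_j=0$ and $W_i^0=\rho_iW^0_{i-1}+\xi_p^i$. Then
$$\|W_i-W_i^0\|_{L^2}\le C\max_{n<i}\|U_n\|_{L^2}.$$
Since $\Sigma_{pp}\le1-\rho^2$, we also have
$$0\le\operatorname{Cov}(W_i^0,W_n^0)\le\min(1,2\Gamma_N(J))\exp(-|\tau(a_i)-\tau(a_n)|).$$
Every partial sum of $h_id_iW_{i-1}^0$ therefore has second moment at most $C\kappa$. So does every partial sum of the independent vectors $\xi^i_{<p}$. Gronwall's inequality gives $\mathbb E|U_i|^2\le C\kappa$. Passing to a time inside a string adds $O(h_i)$ in $L^2$, which proves (5).

Suppose now that $N\kappa$ is bounded along a subsequence. Choose nonzero continuous functions $\phi_0,\dots,\phi_p$ with disjoint supports in the interior of $J$. Since $X_j$ has $p$ coordinates, there is a combination $\phi=\sum c_r\phi_r$ with $\sum c_r^2=1$ such that $\sum_n\phi(t_n)z(t_n)$ is independent of $X_j$.

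By (5) and Cauchy–Schwarz, $\phi^TQ\phi\le C|\phi|^2$. Since $I-S=(I+Q/\sigma^2)^{-1}$, Jensen's inequality gives $\phi^T(I-S)\phi\ge c|\phi|^2$. Thus $\|(I-S)\phi\|_N\ge c\|\phi\|_N$.

The assumption on the inputs keeps $\|\phi\|_N$ bounded away from zero. Hence $\|(I-S)\phi_r\|_N\not\to0$ for at least one $r$, and Lemma 11(b) gives inconsistency at $\phi_r$.

### C.2 Sufficiency

Assume (2). We first build cheap pulses in the last coordinate of the state, and then use them to steer the other coordinates.

**Lemma 12 (Pulses).** *For every interval $J$ and all large $N$, there are $r_0,\dots,r_K\ge0$, vanishing at both ends of every string not contained in $J$, such that $u_i=r_i-\rho_ir_{i-1}$ satisfies*
$$\sum_ih_i\frac{r_{i-1}+r_i}2=1,\qquad\sum_i\frac{u_i^2}{\delta_i}=o(N),\qquad\max_i\frac{h_i|u_i|}{\sqrt{\delta_i}}=O(1).\tag{6}$$

**Proof.** Call the first sum the *area* and the second the *energy*. We take $r_i=R(\tau(a_i))$ for a Lipschitz function $R\ge0$, and then divide by the area. Before that division,
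$$u_i=\int_{\tau(a_{i-1})}^{\tau(a_i)}\exp(v-\tau(a_i))\,(R'+R)(v)\,dv,$$
so the energy is at most $\int(R'+R)^2$.

Fix a closed interval $J'$ in the interior of $J$, with thirds $J_1,J_2,J_3$ of length $d$. Define blocks $B_n=\{t\in J':n\le\tau(t)\le n+1\}$, with lengths $\ell_n$. Take $N$ large enough that every $\delta_i\le1/4$.

*Case 1: some $\ell_n\ge d/10$.* Divide $J'$ into 60 equal intervals. One of them, $I$, lies in $B_n$, so $\Gamma_N(I)\le1$. Let $I_1,I_2,I_3$ be its thirds. Let $R$ equal one on $\tau(I_2)$, vanish outside $\tau(I)$, and be linear in between.

The area is at least $|I|/4$ for large $N$. The energy is at most
$$2\big(1+\Gamma_N(I_1)^{-1}+\Gamma_N(I_3)^{-1}\big),$$
which is $o(N)$ uniformly over the 60 choices. The last part of (6) holds because $u_i$ and $h_i/\sqrt{\delta_i}$ are bounded.

*Case 2: every $\ell_n<d/10$.* Let $B_{n_0}$ be the last block meeting $J_2$, and $B_{n_1}$ the last nonempty block. There is an index $n_+\in[n_0,n_1-2]$ with $\ell_{n_++1}\le2\ell_{n_+}$. Otherwise the lengths would grow geometrically, and since these blocks cover $J_3$ we would have $d\le2\ell_{n_1-1}+\ell_{n_1}<3d/10$.

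Choose $n_-$ in the same way on the left, with $\ell_{n_--1}\le2\ell_{n_-}$. Put
$$Z=\sum_{n=n_-}^{n_+}\ell_n^2,\qquad R(v)=\sum_{n=n_-}^{n_+}\ell_n\big(1-2\operatorname{dist}(v,[n,n+1])\big)_+.$$
The energy is at most $CZ$. The $n$th summand of $R$ is at least $\ell_n/2$ at both ends of each string meeting $B_n$, so the area is at least $Z/2$. After normalisation the energy is at most $C/Z$. This is $o(N)$, because
$$D_N(J_2)\le\sum_{n,n'=n_-}^{n_+}\ell_n\ell_{n'}\exp(1-|n-n'|)\le CZ.$$
Finally, a string on which the pulse is nonzero lies within two of the blocks $B_{n_--1},\dots,B_{n_++1}$. Thus $h_i\le4\sqrt Z$, and the energy bound gives $h_i^2u_i^2/\delta_i\le C$. ∎

Since $\|I-S\|\le1$, Lemma 11(b) reduces sufficiency to consistency at each polynomial $f$. Fix an integer $m$. In the rest of the proof $C$ does not depend on $m$, and $N\to\infty$ with $m$ fixed.

**Step 1: the controlled recursion.** Let $i_l$ index the first boundary time at or after $l/m$. Cell $l$ consists of the strings $i_{l-1}<i\le i_l$. Let $r^l$ be a pulse for the middle third of $[(l-1)/m,l/m]$. For weights $w_l$ to be chosen, set
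$$r=\sum_lw_lr^l,\qquad u_i=r_i-\rho_ir_{i-1},\qquad\zeta=[f](0)^TX_0+\sum_i\frac{u_i\,\xi_p^i}{\Sigma_{pp}(h_i)}.$$
Then $x_i=\mathbb E[X_i\zeta]$ satisfies $x_0=[f](0)$ and
$$x_i=M_ix_{i-1}+u_i\Sigma(h_i)e_p/\Sigma_{pp}(h_i).$$

Put $v_i=x_i-r_ie_p$ and $b=b_{p-1}$. Lemma 10(a) gives $M_ie_p=\rho_ie_p+bh_ie_{p-1}+o(h_i)$. Combining this with Lemma 10(c), we find that in cell $l$,
$$v_i=M_iv_{i-1}+w_l\alpha_i\,(be_{p-1}+o(1)),\qquad\alpha_i=h_i\frac{r^l_{i-1}+r^l_i}2.\tag{7}$$
The $\alpha_i$ are nonnegative and sum to one over each cell. The $o(1)$ term does not depend on the weights.

**Step 2: choice of weights.** Choose successively
$$bw_l=[f]_{p-1}(a_{i_l})-(v_{i_{l-1}})_{p-1}.$$
Let $V_l=\max_{i\le i_l}|v_i|$ and $\epsilon_l=(v_{i_l})_{p-1}-[f]_{p-1}(a_{i_l})$, so that $\epsilon_0=0$. Each $M_i$ is a contraction, and row $p-1$ of $M_i-I$ is $O(h_i)$. For large $N$, (7) therefore gives
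$$V_l\le V_{l-1}+2b|w_l|,\qquad|\epsilon_l|\le CV_l/m+o(1)|w_l|,\qquad b|w_{l+1}|\le|\epsilon_l|+C/m.$$
We also have $b|w_l|\le C+V_{l-1}$. It follows that $|\epsilon_l|$ and $|w_{l+1}|$ are at most $C(1+V_l)/m$ for large $N$. Hence $1+V_{l+1}\le(1+C/m)(1+V_l)$, which gives $V_m\le C$ and $|w_l|\le C/m$.

Thus $(v_i)_{p-1}$ stays within $C/m$ of $[f]_{p-1}(a_i)$ for all $i$. For $j\le p-2$, the increments of $(v_i)_j$ equal $h_i(Av_{i-1})_j$, up to errors whose absolute values sum to $o(1)$. These equations involve only the first $p-1$ coordinates, and $[f]$ satisfies them too. Gronwall's inequality gives
$$\max_i|(v_i)_1-f(a_i)|\le C/m+o(1).$$

**Step 3: times inside strings.** Let $g(t)=\mathbb E[z(t)\zeta]$. For $t=a_{i-1}+s$ in string $i$,
$$g(t)=e_1^TM(s)x_{i-1}+u_i\,\mathbb E[\eta_1^i(s)\xi_p^i]/\Sigma_{pp}(h_i).$$
The first term is $(v_{i-1})_1+O(h_i)(1+|r_{i-1}|)$, and $h_i|r_{i-1}|\le2|w_l|\alpha_i\le C/m$. By Lemma 10 the second term is $o(h_i)|u_i|/\sqrt{\delta_i}$, which is $o(1)$ by (6). Therefore $\sup|g-f|\le C/m+o(1)$.

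The pulses occupy disjoint strings, so (6) also gives $\mathbb E\zeta^2=o(N)$. By Lemma 11(c), $\limsup\|(I-S)f\|_N\le C/m$. Letting $m\to\infty$ completes the proof. ∎

## Appendix D. Proof of Theorem 7

**Step 1: fluctuations of the prior.** Write $z(t)=H_N(t)X_0+z^\circ(t)$, where $H_N(t)=\operatorname{Cov}(z(t),X_0)$. Here $\tau(1)=O(1/N)$. By Theorem 3, $H_N$ converges uniformly to $H(t)=e_1^T\exp(tA)$, whose entries form a basis of the solutions of $Lf=0$.

By (1), $z^\circ(t)$ equals $\sum_{i\ge1:\,a_i\le t}\operatorname{Cov}(z(t),X_i)\xi^i$ plus the residual of the current string. That residual has variance $o(\max h_i^2)=o(1/N)$. Also,
$$\operatorname{Cov}(z(t),X_i)=H(t-a_i)+o(1),\qquad\Sigma(h_i)=h_i^2(b_p^2E+o(1)).$$
Let $\chi(t)=b_pH(t)e_p$ for $t\ge0$ and $\chi(t)=0$ otherwise. This function is continuous because $p\ge2$. It follows that, uniformly in $s$ and $t$,
$$G_N(s,t):=N\operatorname{Cov}(z^\circ(s),z^\circ(t))\to G(s,t):=\int_0^1\chi(s-u)\chi(t-u)q(u)\,du.$$

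Every $f\in H^p$ satisfies $[f]'=A[f]+b_p(Lf)e_p$. Hence $f=H\,[f](0)+f^\circ$, where $f^\circ(t)=\int_0^1\chi(t-u)Lf(u)\,du$. The penalty $\int(Lf)^2/q$ is the squared norm of $f^\circ$ in the reproducing kernel Hilbert space of $G$.

The measure $F$ has full support, so (3) is strictly convex. Its first-order conditions are
$$f=Hc+\int G(\cdot,s)\alpha(s)\,dF(s),\qquad\alpha=\frac{f_0-f}{\sigma^2},\qquad\int H^T\alpha\,dF=0,\tag{8}$$
for some $c\in\mathbb R^p$.

**Step 2: the posterior mean.** The posterior mean $\hat f$ satisfies
$$\hat f=H_Nc_N+\frac1N\sum_nG_N(\cdot,t_n)\alpha_n,\qquad\alpha_n=\frac{y_n-\hat f(t_n)}{\sigma^2},\qquad c_N=\sum_nH_N(t_n)^T\alpha_n.$$
Almost surely, $\|\varepsilon\|_N$ is bounded and $N^{-1}\sum\phi(t_n)\varepsilon_n\to0$ for every continuous $\phi$. This follows from Borel–Cantelli applied to a countable dense set of functions.

On this event $\|\hat f\|_N$ and $\|\alpha\|_N$ are bounded, since $0\le S\le I$. The terms involving $G_N$ therefore form a relatively compact sequence in $C[0,1]$. The empirical Gram matrix of $H_N$ converges to the invertible matrix $\int H^TH\,dF$, so $c_N$ is bounded.

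Thus $\hat f$ is relatively compact. Every subsequential limit satisfies (8), with the last equation coming from $c_N/N\to0$. Hence $\hat f\to f_\infty$.

If $f_\infty=f_0$, then $\alpha=0$ and $f_0=Hc$. Conversely, a solution $f_0$ of $Lf=0$ makes (3) vanish.

**Step 3: the posterior variance.** Let $\tilde X$ be the least squares estimate of $X_0$ from regressing $y$ on $H_N$. Under the Bayesian model, $\tilde X-X_0$ is an average of the variables $z^\circ(t_n)+\sigma\varepsilon_n$ with bounded weights. Therefore $\mathbb E(z(t)-H_N(t)\tilde X)^2=O(1/N)$ uniformly in $t$. The posterior variance is no larger. ∎

## Appendix E. Proof of Theorem 8

Let $S_\theta=\theta Q(\theta Q+\sigma^2I)^{-1}$ and $\Lambda_N(\theta)=f_0^T(I-S_\theta)f_0/(N\sigma^2)$. Apply Appendix D with $\varepsilon=0$ and with $\sigma^2/\theta$ in place of $\sigma^2$. By (8), the minimum of (3) equals $\int\alpha f_0\,dF$. It follows that
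$$\Lambda_N(\theta)\to\Lambda(\theta):=\min_f\Big\{\frac1{\sigma^2}\int(f-f_0)^2dF+\frac1\theta\int\frac{(Lf)^2}q\,dt\Big\}.$$
The minimiser has $Lf\neq0$, since otherwise its first-order condition would force $f=f_0$. Thus $\Lambda$ is strictly decreasing. By density of polynomials, $\Lambda(\theta)\to0$ as $\theta\to\infty$.

Let $\kappa_1\ge\dots\ge\kappa_N$ be the eigenvalues of $Q$, let $\tilde y_j$ be the corresponding coordinates of $y$, and put $x_j=1+\theta\kappa_j/\sigma^2$. Up to a constant, minus twice the log marginal likelihood is
$$\sum_j\Big(\frac{\tilde y_j^2}{\sigma^2x_j}+\log x_j\Big).$$
By Kolmogorov's inequality, the largest absolute partial sum of $\tilde y_j^2-\mathbb E\tilde y_j^2$ is $O_P(\sqrt N)$. The weights $1/x_j\in[0,1]$ are monotone in $j$. Summation by parts shows that, uniformly in $\theta$, the last display equals $N+N\Psi_N(\theta)+O_P(\sqrt N)$, where
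$$\Psi_N(\theta)=\Lambda_N(\theta)+\frac1N\sum_j\psi(x_j),\qquad\psi(x)=\log x+\frac1x-1\ge\frac12\Big(1-\frac1x\Big)^2.$$

The first term of $\Psi_N$ decreases in $\theta$ and the second increases. By Appendix D, $Q$ is a matrix of rank at most $p$ and trace at most $N$, plus a covariance matrix of bounded trace. For fixed $\theta$, the second term is therefore $O(N^{-1}\log N)$.

Take $\theta_1<\theta^*$. Some compact interval $[\theta_1,\theta_2]$ has positive prior mass, and $\Psi_N\le\Lambda(\theta_1)+o(1)$ on it. By Bayes' formula, for every $\epsilon>0$ the posterior concentrates on
$$\{\theta:\Psi_N(\theta)\le\Lambda(\theta_1)+\epsilon\}.$$
Given $\theta_0<\theta_1$ and small enough $\epsilon$, this set eventually excludes $(0,\theta_0]$. This proves concentration at $\theta^*$.

Suppose $\theta^*<\infty$. The matrices $S_\theta$ commute and increase with $\theta$. Uniformly over $\theta\le\theta^*$, the bias $\|(I-S_\theta)f_0\|_N$ is bounded below by Theorem 7, while $\|S_\theta\varepsilon\|_N$ and $\operatorname{tr}S_\theta/N$ tend to zero in probability. The posterior is inconsistent at $f_0$.

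Suppose $\theta^*=\infty$. The posterior then concentrates on $\{\Psi_N\le\epsilon\}$ for every $\epsilon>0$. On that set,
$$\|(I-S_\theta)f_0\|_N^2\le\sigma^2\epsilon,\qquad\operatorname{tr}S_\theta^2\le2\epsilon N,\qquad\operatorname{tr}S_\theta\le\sqrt{2\epsilon}\,N.$$
The same summation by parts gives $\|S_\theta\varepsilon\|_N^2=\operatorname{tr}S_\theta^2/N+o_P(1)$ uniformly in $\theta$. Consistency follows from Markov's inequality. ∎

## Appendix F. Proof of Theorem 9

Since $\mathcal R_N\le\|f_0\|_\infty^2+2\sigma^2$, we may assume $K$ is large. Put $h=1/K$ and $r=\lfloor\beta\rfloor\ge p$.

We use a standard result on spline approximation (Schumaker, 2007, Chapter 6). There is a $\mathcal C^{r-1}$ spline of degree $r$, with knots $i/K$, that is uniformly within $Ch^\beta$ of $f_0$ and whose derivatives up to order $r$ are bounded by $C$.

Translate each polynomial piece to $[0,h]$. We replace it by a function
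$$g_c(u)=\mathbb E[\bar z(u)\zeta_c],\qquad\zeta_c=\sum_{j<2r}c_j\bar z^{(j)}(0),$$
that matches its derivatives of orders below $r$ at both ends. These conditions prescribe $2r$ divided differences, all of them bounded.

As $h\to0$, the matrix of this linear system converges to the covariance matrix of $(\bar z^{(j)}(0))_{j<2r}$, with row $j$ divided by $j!$. That matrix is invertible because $\mu$ has infinite support. So a solution exists with $|c|\le C$. The Hermite remainder formula shows that $g_c$ differs from the polynomial piece by $O(h^{2r})$. The new pieces form a $\mathcal C^{p-1}$ function $g$ with $\sup|g-f_0|\le Ch^\beta$.

Realise each $\eta^i$ from its own independent copy of the parent. In that copy, let $\zeta^i$ be the residual of the corresponding $\zeta_c$ after projection on $\bar Y(0)$. Then
$$\mathbb E[\eta^i(u)\zeta^i]=[g](a_{i-1}+u)-M(u)\,[g](a_{i-1}).$$
Put $\zeta=[g](0)^TX_0+\sum_i\zeta^i$. Induction over the strings gives $\mathbb E[z(t)\zeta]=g(t)$, and independence gives $\mathbb E\zeta^2\le CK$. By Lemma 11(c), the squared bias is at most $C(K^{-2\beta}+K/N)$.

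Finally, on each string $z$ is within $Ch^{2r}$ in $L^2$ of its Taylor polynomial of degree $2r-1$. Lemma 11(a) gives $\operatorname{tr}S\le2rK+CNK^{-4r}$. Since $2r\ge\beta$, the result follows from (4). ∎
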